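\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\title[Transport distance under Bernstein's conditions]
{The exact dependence on dimension\\ of the transport distance\\ under Bernstein's conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{sums of independent random vectors, Bernstein's conditions, transport distance,
Prokhorov distance, lower bounds, Wishart matrices}

\begin{abstract}
Consider a sum of $n$ independent centered random vectors in $\R^d$ which satisfy Zaitsev's
multidimensional Bernstein conditions with parameter $\tau$. We prove that its largest possible
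distance from the Gaussian law with the same covariance is of order
$\tau\min\{\sqrt{nd},d^{3/4}\}$, both in the metric $W_1$ and in the transport metric with
exponential cost. The lower bound is given by Wishart matrices built from random signs. The upper
bound allows different distributions of the summands and needs no further assumption on their
covariances.
\end{abstract}

\maketitle

\section{Introduction}

Bernstein's inequality says that a sum of independent random variables with moderately growing
moments has almost Gaussian tails. Much more is true under the same conditions. The sum can be
coupled with a Gaussian variable so that their difference has exponential tails on the scale of a
single summand. In this paper we find how much of this statement is lost in dimension $d$.

Let $|\cdot|$ be the Euclidean norm, and write $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. For distributions
$F$ and $H$ on $\R^d$ put
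\[
W_p(F,H)=\inf\|\xi-\eta\|_p,\qquad
W_\psi(F,H)=\inf\big\{a>0:\ \inf\E\psi(|\xi-\eta|/a)\le1\big\}.
\]
Here $\psi(x)=e^x-1$, and the unlabelled infima are over all couplings with
$\mathcal L(\xi)=F$, $\mathcal L(\eta)=H$. For $p\ge1$ we have $W_1\le W_p\le p\,W_\psi$.
Conversely, if one coupling satisfies $\|\xi-\eta\|_p\le Kp$ for all $p\ge2$, then $W_\psi\le cK$.
We also use the quantity
\[
\pi(F,H,\lambda)=\sup_{A}\max\big\{F\{A\}-H\{A^\lambda\},\ H\{A\}-F\{A^\lambda\}\big\},
\]
where $A^\lambda$ is the open $\lambda$-neighborhood of a Borel set $A$. The Prokhorov distance
$\pi(F,H)$ is the infimum of those $\lambda$ for which $\pi(F,H,\lambda)\le\lambda$. The Gaussian
law with the mean and covariance of $F$ is denoted by $\Phi_F$.

Extending a theorem of Rio \cite{Rio}, Zaitsev \cite{Z25} proved that for $d=1$
\begin{equation}\label{one}
W_\psi(F,\Phi_F)\le c\tau
\end{equation}
whenever $F$ belongs to the class $\mathcal A_1(\tau)$ of laws with slowly growing cumulants. In
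particular, \eqref{one} holds for convolutions of laws satisfying Bernstein's conditions. He raised
the question of a multidimensional version. The multidimensional form of Bernstein's conditions is
the class $\B_d(\tau)$ of \cite{Z87}. It consists of the laws of centered vectors $X$ such that
\begin{equation}\label{bern}
\big|\E\langle X,v\rangle^2\langle X,u\rangle^{m-2}\big|
\le\tfrac12\,m!\,\tau^{m-2}|u|^{m-2}\,\E\langle X,v\rangle^2
\end{equation}
for all $u,v\in\R^d$ and $m=3,4,\dots$

We show that any extension of \eqref{one} to convolutions of such laws must lose a factor $d^{3/4}$,
and that it need not lose more. The best earlier bound for these convolutions known to us has the
factor $d$ and concerns the weaker metric $W_2$; it follows from \cite{FSWW}. Earlier results are
discussed in Section~\ref{s2}.

Throughout, $c,c_1,c_2,\dots$ are positive absolute constants, and the value of $c$ may change
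from place to place. The relation $A\ll B$ means $A\le cB$, and $A\asymp B$ means $A\ll B\ll A$.
Products and powers of measures are convolutions. For a matrix or a tensor, $|\cdot|$ is the
Euclidean norm of the array of its entries. The operator norm is $\|\cdot\|$.

\begin{theorem}\label{lower}
For every $d\ge1$ and $\tau>0$ there is a distribution $H\in\B_d(\tau)$, with covariance matrix
$(\tau/15)^2I$, such that for every $n\ge1$ the distribution $F=H^n$ satisfies
\begin{equation}\label{low1}
W_1(F,\Phi_F)\gg\tau\min\big\{\sqrt{nd},\,d^{3/4}\big\}.
\end{equation}
If $n\le\sqrt d$, then also
\begin{equation}\label{low2}
\pi\big(F,\Phi_F,c\tau\sqrt{nd}\,\big)\ge1-e^{-d/2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{upper}
Let $F=F_1\cdots F_n$, where $F_1,\dots,F_n\in\B_d(\tau)$. Then
\begin{equation}\label{up}
W_\psi(F,\Phi_F)\ll\tau\min\big\{\sqrt{nd},\,d^{3/4}\big\}.
\end{equation}
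\end{theorem}

Thus, for all $n$, $d$ and $\tau$, and with the suprema taken over the distributions of
Theorem~\ref{upper},
\[
\sup_F W_1(F,\Phi_F)\asymp\sup_F W_\psi(F,\Phi_F)\asymp\tau\min\big\{\sqrt{nd},\,d^{3/4}\big\}.
\]
The same holds for $W_p$, with an upper constant proportional to $p$. These convolutions belong to
Zaitsev's class $\mathcal A_d(c\tau)$, see \cite{Z25}. Hence Theorem~\ref{lower} is a lower bound
for that class too. We do not claim Theorem~\ref{upper} for the whole of $\mathcal A_d(\tau)$.

\section{Properties of classes $\B_d(\tau)$}\label{s2}

Let $F$ be as in Theorem~\ref{upper}. Zaitsev \cite{Z87} proved that
\begin{equation}\label{pi}
\pi(F,\Phi_F,\lambda)\le a(d)\exp\Big\{-\frac{\lambda}{b(d)\,\tau}\Big\},\qquad\lambda>0,
\end{equation}
with $a(d)=b(d)=cd^{5/2}$. His theorem on $\mathcal A_d(\tau)$ in \cite{Z86} gives
$a(d)=b(d)=cd^2$. As is stressed in \cite{Z25}, the coupling obtained from \eqref{pi} by the
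Strassen--Dudley theorem depends on $\lambda$, and so does not bound $W_\psi$.
Theorem~\ref{upper} gives \eqref{pi} with
\[
a(d)=2,\qquad b(d)=cd^{3/4},
\]
and with one coupling for all $\lambda$. By \eqref{low2}, every inequality of the form \eqref{pi}
has $b(d)\log(3a(d))\gg d^{3/4}$. It also follows that, when $d$ and $\tau$ vary, the supremum of
$\pi(F,\Phi_F)$ over all $n$ and $F$ tends to zero if and only if $d^{3/4}\tau\to0$.

For summands whose Euclidean norms are bounded by $\tau$, the worst order of $W_2(F,\Phi_F)$ is
$\sqrt d\,\tau$. The lower bound is due to Zhai \cite{Zhai}. Upper bounds with logarithmic factors
were obtained in \cite{Zhai,EMZ}. The logarithm was removed by Bonis \cite{Bo} in the isotropic
case, and by Fang, Su, Wang and Wang \cite{FSWW} in general. Applied to $\B_d(\tau)$, the
fourth-moment inequality (1.3) of \cite{FSWW} gives $W_2(F,\Phi_F)\ll d\tau$.

A basic special case is that of independent copies $X_i$ of a centered vector $X$ with $\cov X=I$
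and $\E\exp\{|\langle X,u\rangle|/K\}\le2$ for all unit vectors $u$, where $K\ge1$. H\"older's
inequality gives $\mathcal L(X)\in\B_d(4K^3)$. Hence the law $F_n$ of $(X_1+\dots+X_n)/\sqrt n$
satisfies
\[
W_\psi(F_n,\Phi_{F_n})\ll K^3d^{3/4}/\sqrt n,
\]
and the exponent $3/4$ is best possible. The rate $\sqrt{d/n}$, which holds in $W_2$ under a
Poincar\'e inequality \cite{CFP}, therefore fails if one assumes only exponential tails of linear
forms.

The sums in Theorem~\ref{lower} are off-diagonal parts of $k\times k$ Wishart matrices with
$k\asymp\sqrt d$, so that $d^{3/4}/\sqrt n\asymp\sqrt{k^3/n}$. This quantity is familiar for
Gaussian Wishart matrices. They become close to Gaussian matrices in total variation when
$k^3/n\to0$ \cite{BDER,JL}, and a transport bound of order $\sqrt{k^3/n}$ is in \cite{NZ}. The
cubic statistic used in Section~\ref{s3} also comes from this subject, see \cite{BDER}.
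Theorem~\ref{upper} shows that no convolution of laws from $\B_d(\tau)$ is worse than this example
by more than a constant factor.

We shall use \eqref{bern} through the following lemma, in which $Y=X$ is allowed.

\begin{lemma}\label{mom}
Let $\mathcal L(X)\in\B_d(1/5)$ and $\Sigma=\cov X$. Let
$Y=X\mathbf 1_\Omega-\E X\mathbf 1_\Omega$, where $\Omega$ is an event. Then
$\cov Y\le\Sigma\le I$. For $k\ge0$ and any matrices $Q_0,\dots,Q_k$ with $d$ columns,
\begin{equation}\label{m}
\E|Q_0Y|^2\,|Q_1Y|\cdots|Q_kY|\ll k!\,\tr(Q_0\Sigma Q_0^\top)\,|Q_1|\cdots|Q_k|.
\end{equation}
In particular, $\E|QY|^k\ll k!\,|Q|^k$.
\end{lemma}

\noindent{\bf Proof.}
Clearly $\cov Y\le\Sigma$. Condition \eqref{bern} with $m=4$ and $u=v$ gives
$\Sigma\le\frac{12}{25}I$. Let $|u|\le1$. Using $e^{|x|}\le2\cosh x$ and \eqref{bern} with even
$m$, we get
\[
\E\langle X,v\rangle^2e^{|\langle X,u\rangle|}\le2\,(1-\tfrac15)^{-3}\langle\Sigma v,v\rangle
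\le4\langle\Sigma v,v\rangle .
\]
Hence $\E e^{|\langle X,u\rangle|}\le e+4$. Since
$\langle\E X\mathbf 1_\Omega,v\rangle^2\le\langle\Sigma v,v\rangle$ for all $v$, it follows that
$\E\langle Y,v\rangle^2e^{|\langle Y,u\rangle|}\ll\langle\Sigma v,v\rangle$. Summing over the rows
$v$ of $Q_0$, we obtain for every $u\in\R^d$
\[
\E|Q_0Y|^2|\langle Y,u\rangle|^k\ll k!\,\tr(Q_0\Sigma Q_0^\top)\,|u|^k .
\]
Let $k\ge2$. Write $|QY|^2$ as a sum over the rows of $Q$, and apply the triangle inequality in
$L^{k/2}$ of the measure $|Q_0Y|^2d\Prob$. This proves \eqref{m} when $Q_1=\dots=Q_k=Q$. The
remaining cases, including $k=1$, follow by H\"older's inequality.\hfill$\square$\medskip

We also need two classical inequalities, for $p\ge2$. If $\zeta_i$ are independent centered random
variables and $\sum_i\E|\zeta_i|^m\le c^m\,m!\,b$ for $m\ge2$, then Bernstein's inequality gives
\begin{equation}\label{B}
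\Big\|\sum_i\zeta_i\Big\|_p\ll\sqrt{pb}+p .
\end{equation}
For arbitrary random variables $\zeta_j$, Minkowski's inequality gives
\begin{equation}\label{M}
\Big\|\Big(\sum_j\zeta_j^2\Big)^{1/2}\Big\|_p\le\Big(\sum_j\|\zeta_j\|_p^2\Big)^{1/2}.
\end{equation}
Apply \eqref{B} to each coordinate and then use \eqref{M}. We see that vectors with the laws $F$
and $\Phi_F$ of Theorem~\ref{upper} have $L^p$ norms at most $cp\,\tau\sqrt{nd}$. Thus any
coupling shows that
\begin{equation}\label{triv}
W_\psi(F,\Phi_F)\ll\tau\sqrt{nd}.
\end{equation}

\section{Proof of Theorem \ref{lower}}\label{s3}

In the last step we use Theorem~\ref{upper}, whose proof is independent of this section.

Let $k\ge2$ be the largest integer with $N=k(k-1)/2\le d$. Then $d\le N+k-1\le2N$, so that
$\sqrt d<k\ll\sqrt d$. Take independent symmetric signs $\sigma_1,\dots,\sigma_k$. Let the first
$N$ coordinates of $X$ be the products $\sigma_a\sigma_b$, $a<b$. Let the other $d-N$ coordinates
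be further independent symmetric signs. Then $\E X=0$ and $\cov X=I$.

A linear form in $X$ is a polynomial of degree at most two in independent signs. By Bonami's
inequality \cite[Theorem 9.21]{OD}, $\|\langle X,u\rangle\|_m\le(m-1)|u|$. Hence, for unit vectors
$u,v$ and $m\ge3$,
\[
\E\langle X,v\rangle^2|\langle X,u\rangle|^{m-2}\le(m-1)^m\le e^{m-1}m!\le\tfrac12\,m!\,15^{m-2}.
\]
So $H=\mathcal L(X)\in\B_d(15)$. By scaling, it suffices to treat $\tau=15$. Let $\xi$ and $\eta$
have the laws $F=H^n$ and $\Phi_F$.

First let $n\le k$. The vector of the first $N$ coordinates of $\xi$ takes at most
$2^{(k-1)n}\le4^N$ values. The unit ball of $\R^N$ has volume at most $(2\pi e/N)^{N/2}$. Therefore
the first $N$ coordinates of $\eta$ fall into a given ball of radius $\sqrt{nN}/20$ with probability
at most $(\sqrt e/20)^N$. Since $4\sqrt e/20<1/e$, taking for $A$ the support of $F$ gives
\[
\pi\big(F,\Phi_F,\sqrt{nN}/20\big)\ge1-e^{-N}.
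\]
This proves \eqref{low2}, and also \eqref{low1} for $n\le k$.

Now let $n>k$. If $k=2$, then $d\le2$. The first coordinate of $\xi$ is an integer, so
$W_1(F,\Phi_F)\ge\E\mathrm{dist}(\eta_1,\mathbf Z)\gg1$.

Suppose that $k\ge3$. Let $M$ and $M'$ be the symmetric $k\times k$ matrices with zero diagonal
whose entries above the diagonal are the first $N$ coordinates of $\xi/\sqrt{nk}$ and
$\eta/\sqrt{nk}$. Third moments of independent centered vectors add, and
$(\sigma_a\sigma_b)(\sigma_b\sigma_l)(\sigma_l\sigma_a)=1$. Thus
\begin{equation}\label{cube}
\E\tr M^3-\E\tr M'^3=\frac{nk(k-1)(k-2)}{(nk)^{3/2}}\gg\frac{k^{3/2}}{\sqrt n}.
\end{equation}
For a unit vector $x\in\R^k$, inequality \eqref{B} gives $\|\langle Mx,x\rangle\|_{6k}\ll1$, and
the same is true for $M'$. The norm of a symmetric matrix is at most twice the largest modulus of
its quadratic form on a $1/4$-net of the sphere. Such a net can be chosen with at most $9^k$ points.
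Hence $\varrho=\max\{\|M\|,\|M'\|\}$ satisfies $\|\varrho\|_6\ll1$ under every coupling.

By the Hoffman--Wielandt inequality, the ordered spectra of $M$ and $M'$ are at Euclidean distance
at most $|M-M'|$. So, for $g\in C^1(\R)$,
\begin{equation}\label{HW}
|\tr g(M)-\tr g(M')|\le\sqrt{2/n}\;|\xi-\eta|\,\max_{|x|\le\varrho}|g'(x)|.
\end{equation}
For $b\ge1$ write $x^3=g_1(x)+g_2(x)$, where $g_1'(x)=3\min\{x^2,b^2\}$. Then
$|g_2'(x)|\le3|x|^3/b$. Take expectations in \eqref{HW}, using an optimal coupling for $W_1$ when
$g=g_1$, and an optimal coupling for $W_2$ when $g=g_2$. Together with \eqref{cube}, this yields
\[
k^{3/2}\ll b^2\,W_1(F,\Phi_F)+b^{-1}W_2(F,\Phi_F).
\]
By Theorem~\ref{upper}, $W_2(F,\Phi_F)\ll k^{3/2}$. Taking for $b$ a large absolute constant, we get
$W_1(F,\Phi_F)\gg k^{3/2}\ge d^{3/4}$.\hfill$\square$\medskip

Multiplying $X$ by one more independent sign replaces the count $2^{(k-1)n}$ by $2^{kn}$. This is
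still at most $4^N$ for $n\le\sqrt d$. So \eqref{low2} can be achieved with symmetric summands, and
the factor $d^{3/4}$ remains necessary, in bounds uniform in $n$, when all odd moments vanish.

\section{Proof of Theorem \ref{upper}}

We first add a Gaussian vector with covariance of order $\sqrt d\,I$, at a cost of order $d^{3/4}$.
We then replace the summands, one at a time, by vectors with the same first three moments, half of
whose covariance is carried by a Gaussian component. Finally, all the non-Gaussian halves are
removed simultaneously. To obtain one coupling for all $p$ when the covariance has many scales, we
use a triangular vector field. Its components in the directions of large variance do not depend on
the directions of smaller variance.

Several ingredients are borrowed. Replacement of single summands in a transport metric was used by
Zhai \cite{Zhai}, and Hermite expansions with hypercontractivity by Bonis \cite{Bo}. For matching
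moments by a vector with a Gaussian component see Zhilova \cite{Zhi}. The triangular field is
modelled on the Knothe--Rosenblatt map. Lemma~\ref{dens} uses Talagrand's convexity argument for
partition functions \cite[Chapter 2]{T}. Inequality \eqref{third} is a version of the bound
$\E\langle X,X'\rangle^3\ll d^{3/2}$, used for isotropic log-concave vectors by Lee and
Vempala~\cite{LV}.

We rely on three standard facts. In the first two, $Z$ is a standard Gaussian vector.\smallskip

(i) If the coordinates of $u$ are linear combinations of Hermite polynomials of degree $l$, then
$\|u(Z)\|_p\le p^{l/2}\|u(Z)\|_2$ for $p\ge2$; see \cite[Theorem 5.10]{J} and \eqref{M}.\smallskip

(ii) If $\Prob\{Z\in K\}\ge1/2$, then $\Prob\{\mathrm{dist}(Z,K)>x\}\le e^{-x^2/2}$; see
\cite[Chapter 2]{L}.\smallskip

(iii) Let $\mu_t$ be a weakly continuous curve of probability measures on $\R^d$, with $t$ in a
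compact interval. Let $v_t$ be a Borel vector field with $\iint|v_t|^2d\mu_t\,dt<\infty$. Suppose
that $\frac d{dt}\int g\,d\mu_t=\int\langle\nabla g,v_t\rangle\,d\mu_t$ for all $g\in C_c^\infty$.
Then there is a random absolutely continuous path $y_t$ such that $\mathcal L(y_t)=\mu_t$ for all
$t$ and $\dot y_t=v_t(y_t)$ for almost all $t$; see \cite[Theorem 8.2.1]{AGS}.\medskip

Lemmas \ref{tens}--\ref{step} concern one summand and share the following setting. The number
$\eps\le1/4$ is a small absolute constant. It is chosen in Lemmas \ref{dens} and \ref{weak}; the
constants in Lemmas \ref{tens}--\ref{weak} do not depend on it. Let
\[
\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_d),\qquad\gamma_1\ge\dots\ge\gamma_d\ge\sqrt d/\eps .
\]
Let $Y$ and $\Sigma$ be as in Lemma~\ref{mom}, and suppose that $|\Gamma^{-1}Y|\le\eps$. Let $N$
and $G$ be centered Gaussian vectors with covariances $\Gamma$ and $\frac12\cov Y$. We call a vector
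\emph{admissible} if it has the form $\rho Y$ or $\rho Y+G$, where $\rho$ is a random variable with
$|\rho|\le2$. Here $\rho,Y,G,N$ are independent. A prime on a random vector denotes an independent
copy.

For $1\le r\le d$, let $P$ be the projection onto the first $r$ coordinates, and put
\begin{equation}\label{par}
R=\gamma_r/\sqrt d,\qquad w=\tr(\Sigma P\Gamma^{-3/2}),\qquad h=\big(\tr(\Sigma\Gamma^{-2})\big)^{1/2}.
\end{equation}
Note that $|P\Gamma^{-1}|\le1/R\le\eps$ and $h\le\eps$. Finally, let
$\mathcal Dg=\tr(\cov Y\cdot\nabla^2g)$.

\begin{lemma}\label{tens}
Let $A$ be a positive semidefinite matrix, $B=P\Gamma^{-1}$, $k\ge4$, and
\[
\Psi(x)=(A^{1/2}x)^{\otimes4}\otimes(B^{1/2}x)^{\otimes(k-4)}.
\]
For admissible vectors $U$ and $\rho Y$, both $|\E\Psi(U)|^2$ and $|\E(\mathcal D\Psi)(\rho Y)|^2$
are at most
\[
c^k\,k!\,\big(\tr(\Sigma A^2)\big)^2\min\{\eps,k/R\}^{k-4}.
\]
\end{lemma}

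\noindent{\bf Proof.}
Put $\omega=\tr(\Sigma A^2)$ and $\varkappa=\min\{\eps,k/R\}$. We claim that, for $V=Y$ and for
$V=G$, and for integers $0\le a\le4$, $0\le b\le k$,
\begin{equation}\label{ab}
\E|\langle AV,V'\rangle|^a\,|\langle BV,V'\rangle|^b\le c^{b+1}\,b!\,\omega^{a/2}\varkappa^b .
\end{equation}
By H\"older's inequality it suffices to consider $a=4$ and $a=0$.

Let $V=Y$ and $a=4$. Apply \eqref{m} for fixed $Y'$. The left side of \eqref{ab} is then at most
\[
c\,(b+2)!\;\E|AY'|^2\,|\Sigma^{1/2}AY'|^2\,|BY'|^b .
\]
Apply \eqref{m} again, with $Q_0=A$ and $Q_1=Q_2=\Sigma^{1/2}A$. The last expectation is at most
$c\,(b+2)!\,\omega^2R^{-b}$. It is also at most $c\,\omega^2\eps^b$, because $|BY'|\le\eps$. Since
$b!\le k^b$, this proves \eqref{ab} in this case. For $a=0$ the same two steps give the bound
$c\,b!\min\{\eps^b,b!\,R^{-b}\}$.

For $V=G$, the two scalar products are Gaussian chaoses of degree two. Their $L^2$ norms are at most
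$\sqrt\omega$ and $1/R\le\varkappa$. So \eqref{ab} follows from (i) and the Cauchy--Schwarz
inequality.

Let $M_{a,b}(V)=\E(A^{1/2}V)^{\otimes a}\otimes(B^{1/2}V)^{\otimes b}$. Then
$|M_{a,b}(V)|^2=\E\langle AV,V'\rangle^a\langle BV,V'\rangle^b$. The tensor $\E\Psi(\rho Y+G)$ is a
sum of $2^k$ terms. Up to the order of indices, each term equals
\[
\E\rho^{a+b}\;M_{a,b}(Y)\otimes M_{4-a,\,k-4-b}(G).
\]
By \eqref{ab}, its squared norm is at most $c^kk!\,\omega^2\varkappa^{k-4}$. The tensor
$\E\Psi(\rho Y)$ is one of these terms. The tensor $\E(\mathcal D\Psi)(\rho Y)$ is four times the
sum of the terms with exactly two factors $G$. The lemma follows.\hfill$\square$\medskip

Put $\phi_y(x)=\exp\{\langle\Gamma^{-1}x,y\rangle-\frac12\langle\Gamma^{-1}x,x\rangle\}$. The
density of $\mathcal L(U+N)$ with respect to $\mathcal L(N)$ is $L_U(y)=\E\phi_y(U)$. If $U$ is
admissible, then it is centered, and Jensen's inequality shows that $\inf L_U>0$.

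\begin{lemma}\label{dens}
If $U$ is admissible, then $\E L_U(N)^2<\infty$ and
\[
\Prob\big\{L_U(N)<\tfrac12e^{-ch\sqrt q}\big\}\le e^{-2q},\qquad q\ge1 .
\]
\end{lemma}

\noindent{\bf Proof.}
Let $\ell(z)=L_U(\Gamma^{1/2}z)$ and $\zeta=\langle\Gamma^{-1}U,U'\rangle$. Then $\E\zeta=0$ and
$\E\zeta^2\ll h^2$. Lemma~\ref{tens} with $r=d$ and $A=\Gamma^{-1}$ bounds the higher even moments
of $\zeta$. Using the Cauchy--Schwarz inequality for the odd ones, we get
$\E|\zeta|^k\le c^kk!\,h^2\eps^{k-2}$ for all $k\ge2$. Hence, for small $\eps$,
\[
\E(\ell(Z)-1)^2=\E e^\zeta-1\ll h^2,\qquad\E|\nabla\ell(Z)|^2=\E\zeta e^\zeta\ll h^2 .
\]
Recall that $h\le\eps$. By Chebyshev's inequality, the set $K=\{\ell\ge1/2,\ |\nabla\ell|\le ch\}$
has Gaussian measure at least $1/2$ if $c$ is large and $\eps$ is small. The function $\log\ell$ is
convex. Its tangent planes at points of $K$ give
\[
\log\ell(z)\ge-\log2-2ch\,\mathrm{dist}(z,K).
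\]
It remains to apply (ii).\hfill$\square$\medskip

We now construct the vector field. Let $\Lambda$ be a linear functional of one of the forms
\begin{equation}\label{Lam}
\Lambda g=\E g(V)-\E g(U),\qquad
\Lambda g=\E\big(g(2Y)-g(0)-2\,(\mathcal Dg)(\rho Y)\big),
\end{equation}
where $U$, $V$ and $\rho Y$ are admissible. Put $f(y)=\Lambda\phi_y$. Then $f(N)$ is centered. It is
square integrable, by Lemma~\ref{dens} in the first case and by the boundedness of $Y$ in the
second. Also $\E\Lambda\big(g(N+\cdot)\big)=\E g(N)f(N)$ for $g\in C_c^\infty$.

Let $H_\alpha$ be the Hermite polynomials orthonormal for $\mathcal L(N)$. Since
$\E H_\alpha(N+x)=(\Gamma^{-1/2}x)^\alpha/\sqrt{\alpha!}$, the Hermite coefficients of $f$ are
$f_\alpha=\Lambda\big((\Gamma^{-1/2}x)^\alpha\big)/\sqrt{\alpha!}$. For $\alpha\ne0$, let
$j=j(\alpha)$ be the \emph{largest} index with $\alpha_j>0$. With $e_1,\dots,e_d$ the standard
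basis, define
\[
u=\sum_{l\ge0}u_l,\qquad
u_l=\sum_{\alpha_1+\dots+\alpha_d=l+1}f_\alpha\sqrt{\gamma_j/\alpha_j}\;H_{\alpha-e_j}\,e_j,
\qquad j=j(\alpha).
\]
The terms are mutually orthogonal, so the series converges in $L^2$. Gaussian integration by parts
in each term gives
\begin{equation}\label{flux}
\E\Lambda\big(g(N+\cdot)\big)=\E\langle\nabla g(N),u(N)\rangle,\qquad g\in C_c^\infty .
\end{equation}
Only those $\alpha$ which are supported in $\{1,\dots,r\}$ contribute to $Pu$. Therefore
\begin{equation}\label{norm}
\|Pu_{k-1}(N)\|_2^2\le\frac1{k!}\sum_{j_1,\dots,j_k\le r}
\frac{\min\{\gamma_{j_1},\dots,\gamma_{j_k}\}}{\gamma_{j_1}\cdots\gamma_{j_k}}\,
\big(\Lambda(x_{j_1}\cdots x_{j_k})\big)^2 .
\end{equation}
The construction is linear in $\Lambda$, so \eqref{norm} also holds for sums of such functionals
with the same $\Gamma$.

For $k\ge4$, bound the minimum in \eqref{norm} by
$(\gamma_{j_1}\gamma_{j_2}\gamma_{j_3}\gamma_{j_4})^{1/4}$. The sum is then at most
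$|\Lambda\Psi|^2$, with $\Psi$ as in Lemma~\ref{tens} and $A=P\Gamma^{-3/4}$. Hence, for the
functionals \eqref{Lam},
\begin{equation}\label{chaos}
\|Pu_l(N)\|_2\le c_1w\,\big(c_1\min\{\eps,l/R\}\big)^{(l-3)/2},\qquad l\ge3 .
\end{equation}

\begin{lemma}\label{weak}
Let $u^*=\sum_{l\ge3}u_l$, where $u_l$ is a vector-valued Hermite polynomial of degree $l$. Suppose
that \eqref{chaos} holds with some number $w$. Then $\|Pu^*(N)\|_2\ll w$ and
\[
\Prob\big\{|Pu^*(N)|>cq^{3/2}w\big\}\ll e^{-2q}\qquad\text{for }1\le q\le c_2R .
\]
\end{lemma}

\noindent{\bf Proof.}
We may assume that $w>0$. Choose $\eps$ so that $c_1\eps\le e^{-2}$. Then
$\|Pu_l(N)\|_2\ll we^{-l}$, which proves the first assertion. It also shows that the sum of the terms
with $l>q$ exceeds $w$ in norm with probability at most $ce^{-2q}$.

For $3\le l\le q$, use (i) and Markov's inequality with $p=3q/l$. Outside an event of probability
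$e^{-3q}$ we have
\[
|Pu_l(N)|\le(3e^2q/l)^{l/2}\,\|Pu_l(N)\|_2\ll q^{3/2}w\,(3e^2c_1q/R)^{(l-3)/2}.
\]
If $c_2=1/(12e^2c_1)$, these bounds sum to at most $cq^{3/2}w$. The exceptional events have total
probability at most $qe^{-3q}\le e^{-2q}$.\hfill$\square$\medskip

From now on $\eps$ is fixed.

\begin{lemma}\label{step}
Let $\beta$ be an independent Bernoulli variable with mean $1/8$. The laws of $Y+N$ and
$2\beta Y+G+N$ have a coupling whose difference $\Delta$ satisfies
\begin{equation}\label{st}
\E\big(|P\Delta|-cq^{3/2}w\,(1+h\sqrt q\,)\big)_+\ll we^{-q}
\end{equation}
simultaneously for all $1\le r\le d$ and $1\le q\le c_2R$.
\end{lemma}

\noindent{\bf Proof.}
Let $V=\rho Y$, where $\rho$ takes the values $0,2,-2$ with probabilities
$\frac34,\frac3{16},\frac1{16}$. The vectors $Y$, $V$ and $2\beta Y+G$ have the same moments up to
order three. It suffices to couple $U+N$ with $V+N$, where $U$ is either of the other two vectors,
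and then to glue the two couplings.

Let $u$ be the field of the first functional in \eqref{Lam}. By \eqref{norm}, $u_0=u_1=u_2=0$. For
$0\le t\le1$, let $\mu_t$ have the density $L_t=(1-t)L_U+tL_V$ with respect to $\mathcal L(N)$. By
\eqref{flux}, fact (iii) applies with $v_t=u/L_t$. Put $\Delta=y_1-y_0$. This coupling does not
depend on $r$ or $q$.

By Lemmas \ref{dens} and \ref{weak}, there is a set $K$ with $\Prob\{N\in K\}\ll e^{-2q}$ outside
which
\[
|Pu|\le cq^{3/2}w,\qquad L_U\ge\theta:=\tfrac12e^{-ch\sqrt q}.
\]
The atom of $V$ at zero gives $L_V\ge3/4$. So $L_t\ge\theta+t/4$ outside $K$, and
\[
|P\Delta|\le cq^{3/2}w\int_0^1\frac{dt}{\theta+t/4}+\int_0^1|Pv_t(y_t)|\,\mathbf 1_K(y_t)\,dt .
\]
The first integral is at most $c\,(1+h\sqrt q\,)$. The second has expectation
$\E|Pu(N)|\mathbf 1_K(N)$, which is at most $cwe^{-q}$ by the Cauchy--Schwarz
inequality.\hfill$\square$\medskip

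The last lemma fixes the order in which the summands are replaced. Put $s=8\sqrt d/\eps$, so that
$s\ge32\sqrt d$. From now on $t$ ranges over the numbers $1,\frac12,\frac14,\dots$

\begin{lemma}\label{order}
Let $0\le\Sigma_i\le I$, $D=\Sigma_1+\dots+\Sigma_n$ and $\Gamma_t=(sI+tD)/8$. One can assign to
each $i$ a label $t_i\in\{1,\frac12,\frac14,\dots\}$ so that the matrices
$D_t=\sum_{i:\,t_i\le t}\Sigma_i$ satisfy
\begin{equation}\label{ord}
4\Gamma_t\le sI+D_t\le12\Gamma_t\quad\text{for all }t,\qquad
\sum_i\tr(\Sigma_i\Gamma_{t_i}^{-2})\le8\sqrt d .
\end{equation}
\end{lemma}

\noindent{\bf Proof.}
Choose the labels independently, with $\Prob\{t_i=t\}=t/2$. Then $\Prob\{t_i\le t\}=t$. Summing two
geometric series for each eigenvalue of $D$, we get
\begin{equation}\label{geo}
\sum_t\tr\big(tD(sI+tD)^{-2}\big)\le4d/s .
\end{equation}
So the sum in \eqref{ord} has expectation at most $128d/s\le4\sqrt d$. It exceeds $8\sqrt d$ with
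probability at most $1/2$.

Fix $t$, and put
\[
A_i=(sI+tD)^{-1/2}\,\Sigma_i\,(sI+tD)^{-1/2},\qquad M_t=\sum_i\big(\mathbf 1\{t_i\le t\}-t\big)A_i .
\]
The matrix inequalities in \eqref{ord} say that $\|M_t\|\le1/2$. We have $0\le A_i\le I/s$,
$t\sum A_i\le I$, and $\tr A_i^2\le\tr\big(\Sigma_i(sI+tD)^{-2}\big)$. Expanding the fourth power
and using $\tr(A_iA_lA_iA_l)\le\tr(A_i^2A_l^2)$, we obtain
\[
\E\tr M_t^4\le t\sum_i\tr A_i^4+3\tr\Big(\Big(t\sum_iA_i^2\Big)^2\Big)
\le\frac4s\,\tr\big(tD(sI+tD)^{-2}\big).
\]
By \eqref{geo}, the probability that $\|M_t\|>1/2$ for some $t$ is at most $256d/s^2\le1/4$. Hence
\eqref{ord} holds with positive probability.\hfill$\square$\medskip

\noindent{\bf Proof of Theorem \ref{upper}.}
By scaling, let $\tau=1/5$. Let $X_i$ be independent vectors with laws $F_i$ and covariances
$\Sigma_i$. Put $\xi=\sum X_i$ and $D=\sum\Sigma_i$. Passing to the range of $D$ and rotating, we may
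assume that $D$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_d>0$. In view of
\eqref{triv}, it suffices to construct one vector $\eta$ with law $\Phi_F$ such that
\begin{equation}\label{goal}
\|\xi-\eta\|_p\ll p\,d^{3/4}\qquad\text{for all }p\ge2 .
\end{equation}
Fix labels as in Lemma~\ref{order}, and renumber the summands so that $t_1\le\dots\le t_n$. For a
given $r$, put
\[
R_t=(s+t\lambda_r)/(8\sqrt d\,),\qquad T_t=\tr(P\Gamma_t^{-1/2}).
\]

\emph{Step 1. Truncation.}
Let $\Omega_i=\{|\Gamma_{t_i}^{-1}X_i|\le\eps/2\}$ and
$Y_i=X_i\mathbf 1_{\Omega_i}-\E X_i\mathbf 1_{\Omega_i}$. Then $Y_i$ fits the setting of
Lemmas \ref{tens}--\ref{step}, both with $\Gamma=\Gamma_{t_i}$ and with $\Gamma=\Gamma_1$. For a
unit vector $v$ and $m\ge2$, inequalities \eqref{m} and \eqref{ord} give
\[
\sum_i\E|\langle X_i,v\rangle|^m\mathbf 1_{\Omega_i^c}
\le\frac4{\eps^2}\sum_i\E|\Gamma_{t_i}^{-1}X_i|^2\,|\langle X_i,v\rangle|^m\ll m!\,\sqrt d .
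\]
The vector $X_i-Y_i$ is the centered version of $X_i\mathbf 1_{\Omega_i^c}$. Also
$\langle(\Sigma_i-\cov Y_i)v,v\rangle\le2\,\E\langle X_i,v\rangle^2\mathbf 1_{\Omega_i^c}$. Put
$\widetilde D=\sum\cov Y_i$. Using \eqref{B} and \eqref{M}, we conclude that
\begin{equation}\label{trunc}
\Big\|\sum_i(X_i-Y_i)\Big\|_p\ll p\,d^{3/4},\qquad0\le D-\widetilde D\le c\sqrt d\,I .
\end{equation}

\emph{Step 2. Creating a Gaussian component.}
Let $S_0$ be a centered Gaussian vector with covariance $sI+D-\widetilde D$, independent of the
$X_i$. Then $\|S_0\|_p\ll p\,d^{3/4}$. Let $\nu_i$ be the law of
\[
S_0+\sum_{l\le i}(2\beta_lY_l+G_l),
\]
where $\beta_l$ and $G_l$ correspond to $Y_l$ as in Lemma~\ref{step}, and all the variables are
independent. If $t_i=t$, then $\nu_{i-1}$ has a Gaussian component with covariance at least
\[
sI+\tfrac12\sum_{l<i}\Sigma_l\ge\tfrac12\,(sI+D_{t/2})\ge2\Gamma_{t/2}\ge\Gamma_t .
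\]
So $\nu_{i-1}\mathcal L(Y_i)$ and $\nu_i$ are obtained from the two laws of Lemma~\ref{step}, with
$\Gamma=\Gamma_t$, by convolution with a common distribution. They therefore have a coupling whose
difference satisfies \eqref{st}.

Construct $S_i$ from $S_{i-1}+Y_i$ by the transition kernel of this coupling, using new independent
randomness. By induction, $S_i$ has the law $\nu_i$ and is independent of $(X_{i+1},\dots,X_n)$. Put
\[
\Delta_i=S_i-S_{i-1}-Y_i,\qquad\Theta_t=\sum_{i:\,t_i=t}\Delta_i .
\]
Let $w_i$ and $h_i$ be the quantities \eqref{par} for the $i$th summand. For sums over the indices
with $t_i=t$, inequalities \eqref{ord} and $\Sigma_i\le I$ give
\[
\sum w_i\le12\,T_t,\qquad\max w_i\le\frac{T_t}{R_t\sqrt d},\qquad\sum h_i^2\le8\sqrt d .
\]
Hence $\sum w_ih_i\ll T_t/\sqrt{R_t}$. Summing \eqref{st} and applying Markov's inequality, we get
\begin{equation}\label{stage}
\Prob\big\{|P\Theta_t|>cq^{3/2}T_t\big\}\ll e^{-q}\qquad\text{for }1\le q\le c_2R_t .
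\end{equation}

\emph{Step 3. Removing the non-Gaussian part.}
In this step $\Gamma=\Gamma_1$. For $0\le b\le1/8$, consider on an auxiliary probability space the
sum of independent terms
\[
S(b)=\sum_i2\beta_iY_i+N+N_b .
\]
Here the $\beta_i$ are Bernoulli variables with mean $b$, and $N_b$ is a centered Gaussian vector
with covariance $sI+D-4b\widetilde D-\Gamma\ge0$. Then $S(1/8)$ has the law $\nu_n$, while $S(0)$ is
Gaussian with covariance $sI+D$.

Let $\Lambda_i$ be the second functional in \eqref{Lam}, with $Y=Y_i$ and $\rho=2\beta_i$. Let $u^i$
be its field. Put $S^i=S(b)-2\beta_iY_i$. Differentiating the Bernoulli and Gaussian laws and using
\eqref{flux}, we find for $g\in C_c^\infty$
\[
\frac d{db}\,\E g(S(b))=\sum_i\E\Lambda_i\big(g(S^i+\cdot)\big)
=\sum_i\E\langle\nabla g(S^i),u^i(N)\rangle .
\]
The event $\{\beta_i=0\}$ is independent of $(S^i,N)$, and $S^i=S(b)$ on this event. So the
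derivative equals $\E\langle\nabla g(S(b)),V_b\rangle$, where
\[
V_b=\frac1{1-b}\sum_{i\in J}u^i(N),\qquad J=\{i:\beta_i=0\}.
\]
The functionals $\Lambda_i$ vanish on polynomials of degree at most two. Thus
$V_b=V_b^\circ+V_b^*$, where $V_b^\circ$ collects the Hermite terms of degree two, and $V_b^*$ those
of degree at least three. We estimate both parts conditionally on $J$, which is independent of $N$.

We have $\Lambda_i(x^{\otimes3})=8\,\E Y_i^{\otimes3}$. Use \eqref{norm} with $k=3$ and $r=d$,
bounding the minimum by $\gamma_{j_1}$. Then apply \eqref{m} twice. This gives
\begin{equation}\label{third}
\begin{split}
\E\big(|V_b^\circ|^2\,\big|\,J\big)
&\ll\sum_{i,l\in J}\E\langle Y_i,Y_l'\rangle\,\langle Y_i,\Gamma^{-1}Y_l'\rangle^2\\
&\ll\sum_l\E|Y_l'|\,|D^{1/2}\Gamma^{-1}Y_l'|^2
\ll\sqrt d\,\tr(D^2\Gamma^{-2})\ll d^{3/2}.
\end{split}
\end{equation}
By (i), $\|V_b^\circ\|_p\ll p\,d^{3/4}$. By the triangle inequality, the terms of $V_b^*$ satisfy
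\eqref{chaos} with $w$ replaced by $\frac87\tr(DP\Gamma^{-3/2})\le10\,T_1$. Lemma~\ref{weak} and the
Cauchy--Schwarz inequality therefore give
\begin{equation}\label{star}
\E\big(|PV_b^*|-cq^{3/2}T_1\big)_+\ll T_1e^{-q}\qquad\text{for }1\le q\le c_2R_1 .
\end{equation}

Let $v_b^\circ(y)$ and $v_b^*(y)$ be the conditional expectations of $V_b^\circ$ and $V_b^*$ given
$S(b)=y$. Apply (iii) to the field $v_b^\circ+v_b^*$. Attach the resulting path to the construction
of Step~2 so that $y_{1/8}=S_n$. Then $y_0=S_n+\Theta^\circ+\Theta^*$, where
\[
\Theta^\circ=-\int_0^{1/8}v_b^\circ(y_b)\,db,\qquad\Theta^*=-\int_0^{1/8}v_b^*(y_b)\,db .
\]
By Jensen's inequality, $\|\Theta^\circ\|_p\ll p\,d^{3/4}$, and \eqref{star} holds with $\Theta^*$
in place of $V_b^*$. Hence $\Theta^*$ satisfies the same estimate \eqref{stage} as $\Theta_1$.

On an extended probability space write $y_0=\eta+\eta_0$, where $\eta$ and $\eta_0$ are independent
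centered Gaussian vectors with covariances $D$ and $sI$. This completes the construction, no part of
which depends on $p$, $q$ or $r$. Put
\[
\Xi=y_0-S_0-\sum_iY_i=\sum_t\Theta_t+\Theta^*+\Theta^\circ .
\]
Then $\eta-\xi=\Xi+S_0-\eta_0-\sum(X_i-Y_i)$. By \eqref{trunc}, inequality \eqref{goal} will follow
once we show that $\|\Xi\|_p\ll p\,d^{3/4}$.

\emph{Step 4. Summation over the scales.}
Divide the coordinates into blocks, according to the interval $[2^a,2^{a+1})$, $a\in\mathbf Z$,
which contains $\lambda_j$. Let $Q$ be the projection onto a nonempty block, and let $r$ be the last
index of that block. Then $|Qx|\le|Px|$. Put
\[
\delta_Q=\sum_{j\le r}(\lambda_r/\lambda_j)^{1/2}.
\]
We have $\operatorname{rank}Q\ll\delta_Q\le d$. Summing a geometric series for each $j$, we also get
$\sum_Q\delta_Q\ll d$. We claim that $\zeta_Q=(|Q\Xi|-|Q\Theta^\circ|)_+$ satisfies
\begin{equation}\label{block}
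\Prob\big\{\zeta_Q>cq\,d^{1/4}\delta_Q^{1/2}\big\}\ll e^{-q}\qquad\text{for all }q\ge1 .
\end{equation}

Let $t_0$ be the largest $t\in\{1,\frac12,\dots\}$ with $c_2t\lambda_r\le16q\sqrt d$. The early
stages telescope:
\[
\sum_{t\le t_0}\Theta_t=S_i-S_0-\sum_{l\le i}Y_l,
\]
where $i$ is the number of labels not exceeding $t_0$. For $j$ in the block, \eqref{ord} gives
$s+(D_{t_0})_{jj}\ll q\sqrt d$. By \eqref{m}, \eqref{B} and the definition of $\nu_i$, the $j$th
coordinate of each of the three vectors on the right has $L^{2q}$ norm at most $cq\,d^{1/4}$. So
\eqref{M} and Markov's inequality yield
\begin{equation}\label{early}
\Prob\Big\{\Big|Q\sum_{t\le t_0}\Theta_t\Big|>cq\,d^{1/4}\delta_Q^{1/2}\Big\}\le e^{-q}.
\end{equation}
If $t_0=1$, the same argument applies to $\Xi=y_0-S_0-\sum Y_i$ and proves \eqref{block}.

Let $t_0<1$, and consider $t=2^mt_0\le1$ with $m\ge1$. By the choice of $t_0$,
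\[
c_2R_t\ge2^mq\ge q+m,\qquad
T_t\le\delta_Q\Big(\frac8{t\lambda_r}\Big)^{1/2}\ll\frac{\delta_Q}{(2^mq\sqrt d\,)^{1/2}}
\le\frac{d^{1/4}\delta_Q^{1/2}}{(2^mq)^{1/2}}.
\]
Apply \eqref{stage}, with $q+m$ in place of $q$, to $\Theta_t$, and also to $\Theta^*$ when $t=1$.
Outside an event of probability at most $c\sum_me^{-q-m}\ll e^{-q}$ we obtain
\[
|Q\Theta^*|+\sum_{t>t_0}|Q\Theta_t|
\ll d^{1/4}\delta_Q^{1/2}\sum_{m\ge1}\frac{(q+m)^{3/2}}{(2^mq)^{1/2}}
\ll q\,d^{1/4}\delta_Q^{1/2}.
\]
Together with \eqref{early}, this proves \eqref{block}.

It follows from \eqref{block} that $\|\zeta_Q\|_p\ll p\,d^{1/4}\delta_Q^{1/2}$. The blocks are
orthogonal, so $|\Xi|\le|\Theta^\circ|+(\sum_Q\zeta_Q^2)^{1/2}$. By \eqref{M},
\[
\|\Xi\|_p\ll p\,d^{3/4}+p\,d^{1/4}\Big(\sum_Q\delta_Q\Big)^{1/2}\ll p\,d^{3/4}.
\]
This gives \eqref{goal} and proves the theorem.\hfill$\square$

\end{document}
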